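# A Short Convergence Proof for Greedy Low Rank Tensor Learning via Row Exchange

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy low rank tensor learning was introduced by Bahadori, Yu and Liu for cokriging and forecasting. Their main theorem bounds the excess loss after $k$ steps by $(\|\mathcal Y\|_2\|\mathcal W^*_{(1)}\|_*)^2/(k+1)$. We give a short, self-contained proof of this bound, with the same constant, with or without the optional projection step. The proof rests on one identity, which describes the effect of exchanging a row of the coefficient matrix. It needs no gradient estimates, norm duality or positive definiteness. It also avoids an inequality in the original proof that we show to be false.

## 1 Introduction

Multivariate spatio-temporal measurements are indexed by location, time and variable, so their models are naturally tensors. Bahadori, Yu and Liu [1] reduce two prediction tasks for such data to least squares under a tensor rank constraint. Their solver repeatedly adds the best tensor that has rank one in some mode, and their Theorem 2 is its convergence guarantee.

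The usual route to such a guarantee goes through the gradient. One bounds the progress of a line search by the spectral norm of the gradient, then relates that norm to the excess loss by convexity and duality. This works when the coefficients are refitted at every step, as in the orthogonal greedy algorithm [2] and its matrix version [7]. For the present loss, the bound of [7, Theorem 1] is four times the one claimed in [1]. Without refitting, the $O(1/k)$ rate fails for general dictionaries [5]. Linear rates are known for related matrix and tensor methods, but they depend on condition numbers or dimensions [4, 8].

The only earlier proof of the theorem that we know is the original one, which follows the gradient route. To dispense with refitting, it asserts that the parameter error never exceeds its initial value in nuclear norm [1, Eqs. (25)–(26)]. Section 4 shows that this can fail at the first step.

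Our proof never considers the parameter error. We split the excess loss into rows and bound each row in two ways: by its initial value, and by the progress of the next step. The geometric mean of the two bounds gives the theorem.

Several ingredients are borrowed. Comparing the chosen step with a mode-1 step is the idea of [1]. Testing a greedy step against each piece of an optimal solution is familiar from submodular maximization [6], and is used for low rank matrices in [4]. The least squares geometry is that of reduced-rank regression [3]. The final recursion is that of [2, Lemma 3.4], which we solve in one line. What we add is the rowwise invariant of Lemma 1 and its use in place of the gradient argument.

## 2 Tensor formulation and the greedy algorithm

### 2.1 The learning problem

The problem in [1, Eq. (6)] is to minimize, over $\mathcal W\in\mathbb R^{q\times p\times M}$,

$$
\mathcal L(\mathcal W)=\sum_{m=1}^M\|\mathcal W_{:,:,m}\mathcal Y_{:,:,m}-\mathcal V_{:,:,m}\|_F^2
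\quad\text{s.t.}\quad \sum_n\operatorname{rank}(\mathcal W_{(n)})\le\rho. \tag{1}
$$

We identify a tensor with its mode-1 unfolding $W=[\mathcal W_{:,:,1},\dots,\mathcal W_{:,:,M}]$. Define $V$ in the same way, and let $Y$ be block diagonal with blocks $\mathcal Y_{:,:,m}$. Then $\mathcal L(W)=\|V-WY\|_F^2$.

We need only one fact about tensors:

> **(R)** For any $q\times q$ matrix $C$, passing from $W$ to $CW$ does not increase the rank in any mode.

This is clear in mode 1. For $n\ne1$, each mode-$n$ fiber of $CW$ is a linear combination of mode-$n$ fibers of $W$.

### 2.2 The algorithm

Algorithm 1 of [1] starts from $W_0=0$ and repeats two operations.

- **Greedy step (lines 5–12).** Replace $W$ by $W+B$, where $B$ minimizes $\mathcal L(W+B)$ among tensors of rank at most one in some mode.
- **Optional projection (line 13).** Replace $W$ by a minimizer of $\mathcal L(A)$ subject to $\operatorname{row}(A)\subseteq\operatorname{row}(W)$ and $\operatorname{col}(A)\subseteq\operatorname{col}(W)$.

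The original asks for rank exactly one. Such a minimizer is also a minimizer in our sense, because zero is a limit of rank-one matrices. Ties may be broken arbitrarily, and neither operation increases the loss.

The algorithm stops when the available gain falls below a threshold. As in [1, Eq. (22)], $k$ counts the greedy steps taken: $W_k$ is the estimate after $k$ steps and any projections that follow them.

## 3 Convergence of greedy low rank tensor learning

The analysis has three parts: (i) an identity for exchanging one row, (ii) an invariant of the algorithm, and (iii) the convergence bound.

**Row Exchange** For a unit vector $u\in\mathbb R^q$, call $u^\top W$ the *$u$-row* of $W$, and define its loss by

$$
\ell_u(W)=\|u^\top V-u^\top WY\|_2^2 .
$$

For every orthonormal basis $u_1,\dots,u_q$ we have $\mathcal L=\sum_i\ell_{u_i}$. Adding $uu^\top(A-W)$ to $W$ replaces its $u$-row by that of $A$ and leaves the rows in orthogonal directions unchanged. Hence

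$$
\mathcal L\big(W+uu^\top(A-W)\big)=\mathcal L(W)-\ell_u(W)+\ell_u(A). \tag{2}
$$

**A Rowwise Invariant** No row ever becomes worse than it was at the start.

**Lemma 1.** *Every estimate $W$ produced by the algorithm satisfies $\ell_u(W)\le\ell_u(0)$ for all unit vectors $u$.*

Appendix A contains the proof. For a greedy step the reason is that, if the step harmed a row, undoing it in that row would give a better step.

**The Convergence Bound** The following statement contains Theorem 2 of [1], without its positive definiteness hypothesis.

**Theorem 2.** *Let $W^*$ be a global minimizer of problem (1). Every run of the algorithm, with projections at any subset of the iterations, satisfies*

$$
\mathcal L(W_k)-\mathcal L(W^*)\le\frac{\|W^*Y\|_*^2}{k+1}\le\frac{(\|Y\|_2\,\|W^*\|_*)^2}{k+1}. \tag{3}
$$

The proof is in Appendix B. It takes rows along the left singular vectors of $W^*Y$, whose singular values we denote by $\sigma_i$. By Lemma 1, the excess loss in row $i$ is at most $\sigma_i^2$. It is also at most the gain $\delta$ of the next iteration, since copying that row from $W^*$ is a rank-one step. So the total excess is at most $\sqrt\delta\sum_i\sigma_i$.

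The same two bounds show that the total excess is at most $r\delta$, where $r=\operatorname{rank}(W^*Y)$. For $r\ge1$ this gives a linear rate with no condition number:

$$
\mathcal L(W_k)-\mathcal L(W^*)\le(1-1/r)^k\,\|W^*Y\|_F^2 .
$$

## 4 Examples

The examples below are not used in the proof. They locate the gap in the original argument and delimit the theorem. Each has an invertible $Y$, so the hypothesis of [1] holds.

### 4.1 The parameter error can grow

Let $q=p=M=3$ and $\rho=9$. Let $\mathcal V_{:,:,m}=e_me_m^\top$, and let $\mathcal Y_{:,:,m}$ be diagonal with $1$ in position $m$ and $1/4$ elsewhere. Then $W^*=V$ has zero loss and orthonormal rows. Thus $\|W^*\|_*=3$, and a mode-1 step from zero gains at most $1$.

A mode-2 step has slices $b_mv^\top$, and a mode-3 step has slices $v_m[b_1,b_2,b_3]$, with $\|v\|_2=1$. In both cases the loss is

$$
\sum_{m=1}^3\Big(\|e_m-v_mb_m\|_2^2+\tfrac1{16}(1-v_m^2)\|b_m\|_2^2\Big).
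$$

The best $b_m$ is $16v_me_m/(1+15v_m^2)$, and the resulting gain is $\sum_m16v_m^2/(1+15v_m^2)$. By strict concavity in the variables $v_m^2$, the gain is largest exactly when all $v_m^2=1/3$, where it equals $8/3$.

For every such step, the rows of $W_1-W^*$ have disjoint supports, each with nonzero entries $-1/9,\pm8/9,\pm8/9$. Therefore

$$
\|W_1-W^*\|_*=\sqrt{129}/3>3=\|W^*\|_* ,
$$

while the excess loss is $1/3>0$. So the passage from Eq. (25) to Eq. (26) in [1] fails.

### 4.2 Two variants that violate the bound

The prose of [1] suggests two departures from its displayed algorithm. The theorem does not extend to either. Both examples have $M=1$, so every tensor has rank at most one in mode 3.

**Arbitrary inexact steps outside mode 1** Take $Y=I_{20}$, $V=W^*=\operatorname{diag}(1,1,0,\dots,0)$ and $\rho=5$. The inexact mode-3 step $V-I/5$ gains $6/5$, which beats every mode-1 step. Eight optimal mode-1 steps then leave a loss of $12/25$, above the bound $4/10$ for $k=9$.

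**Truncating the projection to $k$ singular vectors** Take $Y=\operatorname{diag}(1,1/4)$, $V=\operatorname{diag}(1,1/2)$ and $\rho=3$. Then $W^*=\operatorname{diag}(1,0)$ has loss $1/4$. The first greedy step gives $\operatorname{diag}(1,2)$, and refitting on its leading singular pair gives $\operatorname{diag}(0,2)$. The excess loss is $3/4$, above the bound $1/2$.

## 5 Conclusion

The guarantee of Bahadori, Yu and Liu holds for their Algorithm 1 with the stated constant and with no assumption on the design. It follows from two features of the problem: the loss splits over rows in every orthonormal basis, and row operations do not increase any mode rank.

## A Proof of Lemma 1

*Proof.* The claim holds at $W=0$. We assume it for $W$ and check both operations.

*Greedy step.* Let $B$ be the chosen step. By (R), $B-uu^\top B$ is also a candidate. By (2), using it instead changes the loss by $\ell_u(W)-\ell_u(W+B)$. Since $B$ is optimal, $\ell_u(W+B)\le\ell_u(W)\le\ell_u(0)$.

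*Projection.* Put $F=WY$ and $C=VF^+$, where $F^+$ is the pseudoinverse. Then $CF=VP$, where $P=F^+F$ is the orthogonal projector onto $\operatorname{row}(F)$.

If $u^\top C=0$, then $u^\top VP=0$, so $\ell_u(W)=\ell_u(0)+\|u^\top F\|_2^2$. The hypothesis then forces $u^\top F=0$. Hence $\operatorname{col}(F)\subseteq\operatorname{col}(C)$. Since $\operatorname{rank}C\le\operatorname{rank}F$, we get $\operatorname{col}(C)=\operatorname{col}(F)\subseteq\operatorname{col}(W)$. So $CW$ is a candidate in the projection, and $CWY=VP$.

Every candidate $A$ has $\operatorname{row}(AY)\subseteq\operatorname{row}(F)$, and $VP$ is the unique matrix nearest to $V$ with rows in that space. Thus every minimizer $A$ has $AY=VP$, and $\ell_u(A)=\|u^\top V(I-P)\|_2^2\le\ell_u(0)$ for all unit $u$. $\square$

## B Proof of Theorem 2

*Proof.* Write $R_j=\mathcal L(W_j)-\mathcal L(W^*)$ and $T=W^*Y$. Let $u_1,\dots,u_q$ be an orthonormal eigenbasis of $TT^\top$. Put $\sigma_i=\|u_i^\top T\|_2$ and $a=\sum_i\sigma_i=\|T\|_*$.

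By (R), multiplying the $u_i$-row of $W^*$ by a scalar $s$ preserves feasibility in (1). By (2), $s=1$ therefore minimizes $\|u_i^\top V-s\,u_i^\top T\|_2^2$. So $u_i^\top(V-T)$ is orthogonal to $u_i^\top T$, and

$$
\ell_{u_i}(0)-\ell_{u_i}(W^*)=\sigma_i^2. \tag{4}
$$

In particular, $R_0=\sum_i\sigma_i^2\le a^2$.

Fix $j<k$, and put $\delta=R_j-R_{j+1}\ge0$ and $d_i=\ell_{u_i}(W_j)-\ell_{u_i}(W^*)$. Lemma 1 and (4) give $d_i\le\sigma_i^2$. The step $u_iu_i^\top(W^*-W_j)$ has rank at most one in mode 1, and by (2) it lowers the loss by $d_i$. Hence $d_i\le\delta$ as well, and

$$
R_j=\sum_i d_i\le\sum_i\min(\sigma_i^2,\delta)\le\sum_i\sigma_i\sqrt\delta=a\sqrt\delta. \tag{5}
$$

If $R_k\le0$, the first inequality of (3) is trivial. Otherwise $a^2\ge R_0\ge\dots\ge R_k>0$, and (5) gives

$$
\frac1{R_{j+1}}-\frac1{R_j}=\frac{\delta}{R_jR_{j+1}}\ge\frac{\delta}{R_j^2}\ge\frac1{a^2}.
$$

Summing over $j<k$ and using $1/R_0\ge1/a^2$ yields $R_k\le a^2/(k+1)$. The second inequality of (3) is the standard bound $\|W^*Y\|_*\le\|W^*\|_*\|Y\|_2$. $\square$
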